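# A Universal $n^{-4/5}$ Barrier for Boulevard Boosting and Tree Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boulevard boosting and its dropout and parallel variants support statistical inference because they converge to ridge regression with a tree kernel. Fang, Tan and Hooker bound their risk by $n^{-1/(d+1)}$ and expect that this can be improved. We find the best possible exponent. For every nonconstant $C^1$ regression function, the in-sample risk is at least of order $n^{-4/5}$. This holds simultaneously for all distributions over axis-aligned trees, all learning and dropout rates, and all numbers of parallel trees, even if they are chosen with knowledge of the target and the design. It also holds for ridge regression with any mixture of box indicators as its kernel. Conversely, for smooth targets and uniform design, about $n^{2/5}$ parallel random trees attain this rate up to logarithms in every dimension, with valid pointwise confidence intervals. Dropout cannot do so, and the exponent $2/5$ is optimal up to $2/(5d)$.

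## 1 Introduction

Frequentist inference for boosted trees became possible when Zhou and Hooker (2022) replaced the sum of trees by a running average. Fang et al. (2025) added dropout (BRAT-D) and parallel training (BRAT-P) to this scheme, and built intervals and tests on the resulting limits. Their risk bound is of order $n^{-1/(d+1)}$, so the intervals shrink slowly even in moderate dimension. They leave faster rates as an open problem.

Their algorithms leave the user much freedom. Besides the learning rate, the dropout rate and the number $K$ of parallel trees, one chooses a whole distribution over trees, which may be learned from independent data. This suggests a question: *how accurate could these algorithms be if an oracle who knew the regression function made every choice?*

The ridge form alone imposes no nonparametric limit, since an oracle could use the kernel $f(x)f(x')$ and obtain risk $O(1/n)$. Any barrier must come from the shape of the leaves.

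**Other literature.** Fang et al. (2026) obtain the rate $n^{-2/3}$ for Boulevard on additive models. The same exponent is known in every dimension for ridge regression on particular families of boxes (Schuler et al., 2024; McCartan and Huang, 2026; Mahler, 2026).

The closest lower bound is the saturation theorem of Li et al. (2023). It concerns one fixed Hölder continuous kernel with prescribed eigenvalue decay. Our kernel may be discontinuous, may have any spectrum, and may change with $n$, the design and the target. Lower bounds specific to trees treat a single tree (Tan et al., 2022) or averages of separately fitted trees (Lin and Jeon, 2006; Klusowski, 2021; Mahler, 2026). They do not apply to jointly fitted ensembles, whose smoothing weights can be negative.

**Theoretical contributions.**

1. *A universal barrier:* No tree distribution and no tuning beats $n^{-4/5}$ on any nonconstant $C^1$ target (Theorem 1). This is the main result. It makes no assumption on depth, leaf size or balance.
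2. *Parallelism is necessary:* Approaching the barrier on a linear target requires $K\ge n^{2(d-1)/(5d)-o(1)}$ (Theorem 2).
3. *Attainment and inference:* BRAT-P with $K\approx n^{2/5}$ reaches the barrier up to logarithms, and up to constants for additive targets (Theorem 3). Slightly larger $K$ gives a central limit theorem centered at the truth (Theorem 4).

## 2 Setup

We observe $y_i=f(x_i)+\epsilon_i$ for $i\le n$. The design $\mathbf X=(x_i)$ is i.i.d. on $[0,1]^d$, with density $\mu$ bounded away from zero and infinity. The errors are i.i.d. and independent of $\mathbf X$, with mean zero and variance $\sigma^2>0$. Write $\langle u,v\rangle_n=n^{-1}\sum_iu(x_i)v(x_i)$.

**Trees and their kernels.** A tree is a finite partition of the cube into axis-aligned boxes. For a box $A$, let $|A|$ be its volume, $n_A$ its number of sample points, and $\bar u_A$ the sample mean of $u$ on $A$. Let $P_A$ be the orthogonal projection of $\mathbb R^n$ onto $1_A$.

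Leaf values are fitted on a subsample of fixed rate $\xi\in(0,1]$, drawn independently of the tree. A leaf with no subsampled point predicts zero. We keep the two structural assumptions of Fang et al. (2025), in the following form.

**Assumption 1 (Isolation and non-adaptivity).** Trees are drawn independently from a distribution $Q$ that does not depend on the errors. It may depend on $f$, $\sigma$, $\mathbf X$ and independent data, on which we condition.

In sums over boxes, we discard empty boxes and keep one representative, of positive volume, for each set of sample points. At most $n^{2d}$ boxes remain. Let $p_A$ be the probability that $A$ is a leaf, so that $\sum_Ap_A1_A=1$ on the sample. The expected structure matrix is
$$\mathbf K_n=\sum_Ap_A\pi_AP_A,\qquad \pi_A=1-(1-\xi)^{n_A}\in[\xi,1].$$
It satisfies $0\preceq\mathbf K_n\preceq\mathbf I$. We write $\mathbf k_n(x)$ for the expected weights that one tree gives to the labels when predicting at $x$.

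Constants $c,C>0$ may depend on $f,d,\mu,\sigma,\xi$, but never on $n$, $Q$ or the tuning parameters.

## 3 Algorithms

**One family of limits.** As the number of rounds grows, the outputs of both algorithms of Fang et al. (2025) converge to
$$\widehat f(x)=\kappa\,\mathbf k_n(x)^\top(\mathbf I+\gamma\mathbf K_n)^{-1}\mathbf y,\qquad\gamma=\kappa-1.\tag{1}$$
For BRAT-D with learning rate $\lambda$ and retention probability $q$, we have $\kappa=1+\lambda q\le2$. Rescaled Boulevard is the case $q=1$, and $\kappa=1$ is a random forest. For BRAT-P, $\kappa=K$.

We study (1) for all real $\kappa\ge1$. Put $\mathbf H=\kappa\mathbf K_n(\mathbf I+\gamma\mathbf K_n)^{-1}$ and $\rho=(\mathbf I-\mathbf H)f$. The in-sample risk is
$$R_n=\mathbb E\big[\|\widehat f-f\|_n^2\mid\mathbf X\big]=\|\rho\|_n^2+\sigma^2\operatorname{tr}(\mathbf H^2)/n.$$

**Many shallow trees.** The barrier is attained with trees of fixed size.

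> **Algorithm 1 (Wide BRAT-P).** Maintain $K$ columns of trees, with $\xi=1$. In each round, for every column in parallel:
> 1. Cut each coordinate once at an independent uniform threshold, giving $2^d$ leaves.
> 2. Fit the leaf means to $\mathbf y$ minus the sum of the other columns' running averages.
>
> Return the sum of the $K$ running averages.

Appendix A verifies convergence to (1) for every $K$, without truncation.

## 4 Statistical Inference at the Barrier

Write (1) as $\widehat f(x)=\mathbf r_n(x)^\top\mathbf y$. The confidence interval of Fang et al. (2025) is
$$\widehat f(x)\pm z_{1-\alpha/2}\,\widehat\sigma\,\|\mathbf r_n(x)\|_2.\tag{2}$$
It is justified when the variance dominates the squared bias. If this holds on average over the design, Theorem 1 forces the root mean square width over the design to be at least of order $n^{-2/5}$. Algorithm 1 with $K=\lceil n^{2/5}\log n\rceil$ gives valid intervals of that width up to logarithms.

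**What parallelism improves.** For $t\in[0,1]$, the factor $\kappa/(1+\gamma t)$ is nondecreasing in $\kappa$. Hence, for a fixed $Q$, so is the variance of (1) at every $x$. BRAT-P therefore never has smaller variance than rescaled Boulevard, and the two limits coincide when $K=2$ and $\lambda=1$. In particular, the efficiency gain for BRAT-P stated in Corollary 4 of Fang et al. (2025) cannot hold for a common $Q$. Parallelism helps by reducing bias.

## 5 Theoretical Guarantees

**Lower bounds.**

**Theorem 1 (Universal Barrier).** *Let $f\in C^1([0,1]^d)$ be nonconstant. There is $c>0$ such that, with probability tending to one over $\mathbf X$:*

*(a) $R_n\ge cn^{-4/5}$ for every tree distribution $Q$ and every $\kappa\ge1$;*

*(b) the ridge smoother $\mathbf G(\mathbf I+\mathbf G)^{-1}$ has in-sample risk at least $cn^{-4/5}$ for every $\mathbf G=\sum_Aw_AP_A$ with $w_A\ge0$.*

Part (b) covers every penalty and every kernel $\int1_A(x)1_A(x')\,\nu(dA)$, where the measure $\nu$ on boxes does not depend on the errors. Examples are the Mondrian, BART and highly adaptive ridge kernels.

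The proof cuts a region where $f$ is monotone into $n^{1/5}$ slabs. An estimator with small variance cannot resolve the variation of $f$ inside most slabs. This forces $\langle f,\rho\rangle_n\gtrsim n^{-2/5}$, and hence a large bias. The starting point is Roth's (1954) observation that a box is orthogonal to all but a few Haar functions of a given scale. On a random sample this orthogonality is only approximate, and arbitrarily large weights can amplify the error. Lemma 3 overcomes this with two determinant arguments.

**Theorem 2 (Necessary Parallelism).** *Let $f$ be linear with all $d$ slopes nonzero. With probability tending to one, $R_n\ge c(n\kappa^{d/2})^{-4/(d+4)}$ for all $Q$ and $\kappa\ge1$.*

Both theorems also bound $\sup_x\mathbb E[(\widehat f(x)-f(x))^2\mid\mathbf X]$, which is at least $R_n$. They extend to a fresh test point under a condition on leaf volume.

**Corollary 1 (Test Risk).** *Let $\xi=1$, and let $Q$ and $\kappa$ be independent of the sample. Suppose all leaves have volume at least $\kappa^2(\log n)^{d+4}/n$. For large $n$, the bounds of Theorems 1(a) and 2 then hold for $\mathbb E(\widehat f(x_0)-f(x_0))^2$, where $x_0\sim\mu$ is independent of the sample.*

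For bounded $\kappa$, this volume condition is weaker than Assumption 5 of Fang et al. (2025).

**Matching upper bounds.** Call $f$ *$s$-smooth* if $\partial^\nu f$ is continuous on the closed cube whenever $\max_j\nu_j\le s$. No boundary condition is imposed.

**Theorem 3 (Attainment).** *Let $\mu$ be uniform and $f$ be $2$-smooth. For the limit of Algorithm 1 with $K=\lceil(n/\log^{d-1}n)^{2/5}\rceil$,*
$$\mathbb ER_n\le C\Big(\frac{\log^{d-1}n}{n}\Big)^{4/5},\qquad\int(\widehat f-f)^2=O_p\bigg(\Big(\frac{\log^{d-1}n}{n}\Big)^{4/5}\bigg).$$
*If $f$ is additive and each tree cuts only one uniformly chosen coordinate, the statement holds with every logarithm removed.*

**Theorem 4 (Central Limit Theorem).** *Let $\mu$ be uniform and $f$ be $4$-smooth. Suppose $K/n^{2/5}\to\infty$ and $K\le n^{0.45}$. For the limit of Algorithm 1 and each $x\in(0,1)^d$,*
$$\frac{\widehat f(x)-f(x)}{\|\mathbf r_n(x)\|_2}\xrightarrow{d}\mathcal N(0,\sigma^2).$$
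*Thus (2) has asymptotic coverage $1-\alpha$ for any consistent $\widehat\sigma$. The mean of $\|\mathbf r_n\|_2^2$, over the design or over the cube, is $O_p(\sqrt K\log^{d-1}n/n)$.*

**Understanding the result.** Under uniform design, every nonconstant $2$-smooth target has the same oracle exponent:
$$\inf_{Q,\kappa}R_n=n^{-4/5+o_p(1)}.$$
One fixed tree distribution achieves it for all of them. Learning the trees from independent data can therefore save at most a constant times $(\log n)^{4(d-1)/5}$. By Theorem 2, no dropout rate or bounded $K$ improves on $n^{-4/(d+4)}$ for a linear target with nonzero slopes.

Theorem 3 improves the exponent $2/3$ of the works in Section 1, under more smoothness than they assume. Its exponent is the one that classical ridge theory predicts from the population spectrum (Caponnetto and De Vito, 2007). Theorem 1 shows that neither further smoothness nor a different tree kernel can improve it.

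## 6 Conclusions and Further Work

The best risk exponent for Boulevard boosting with non-adaptive trees is $4/5$ in every dimension. For $d\ge2$, reaching it in general takes polynomially many parallel trees.

A logarithmic gap remains for non-additive targets. The lower bound at a fresh test point is proved only under the conditions of Corollary 1. The upper bounds assume uniform design and concern the limit of infinitely many rounds. Trees grown on the same labels that they fit fall outside Assumption 1, and we do not know whether they can break the barrier.

## References

- Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23.
- Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- Dereziński, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*.
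- Fang, H., Tan, K. and Hooker, G. (2025). Statistical inference for gradient boosting regression. arXiv:2509.23127.
- Fang, H., Tan, K., Pipping-Gamón, J. and Hooker, G. (2026). Statistical inference for explainable boosting machines. arXiv:2601.18857.
- Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*.
- Li, Y., Zhang, H. and Lin, Q. (2023). On the saturation effect of kernel ridge regression. *ICLR*; arXiv:2405.09362.
- Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.* 101.
- Mahler, N. (2026). Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316.
- McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844.
- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
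- Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1.
- Schuler, A., Wang, M., Hagemeister, A. and van der Laan, M. (2024). Highly adaptive ridge. arXiv:2410.02680.
- Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*.
- Zhou, Y. and Hooker, G. (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. *J. Mach. Learn. Res.* 23.

## A Finite Sample Convergence

We use the theorem of Robbins and Siegmund (1971). Suppose $Z_b\ge0$ and
$$\mathbb E[Z_b\mid\mathcal F_{b-1}]\le(1+a_b)Z_{b-1}+a_b'-W_b,$$
where $a_b,a_b',W_b\ge0$ are predictable and $\sum_b(a_b+a_b')<\infty$ almost surely. Then almost surely $Z_b$ converges and $\sum_bW_b<\infty$.

Fix the data and $K$. Let $e_k$ be the running average of column $k$ on the sample, minus $\mathbf H\mathbf y/K$, and put $s=\sum_ke_k$. Round $b$ performs
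$$e_k\leftarrow e_k-b^{-1}\big((\mathbf I-\mathbf K_n)e_k+\mathbf K_ns\big)+b^{-1}M_{b,k},$$
where $M_{b,k}$ is a martingale difference of norm $O(1+\|e\|)$. The drift operator is positive semidefinite, so the theorem with $Z=\|e\|^2$ shows that $e$ stays bounded. The drift operator of $s$ is $\mathbf I+\gamma\mathbf K_n\succeq\mathbf I$. The theorem with $Z=\|s\|^2$ and $W_b=2\|s\|^2/b$ then gives $s\to0$.

At any $x$, the trees of one round sum to $\widehat f(x)-\gamma\mathbf k_n(x)^\top s$ plus a martingale difference whose conditional variance stays bounded. Their average over rounds converges almost surely to $\widehat f(x)$. ∎

## B Properties of the Design

Write $x=(t,z)$, where $t$ is the first coordinate; for $d=1$, omit $z$. After permuting coordinates and changing the sign of $f$, we may assume $\partial_tf\ge c$ on a box $I^+\times U$. Split the middle half of $I^+$ into $m=\lceil n^{1/5}\rceil$ equal intervals $I_a$, with midpoints $t_a$. Define the slab $S_a=I_a\times[0,1]^{d-1}$ and the functions
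$$\psi_a^+(x)=\frac{\sqrt m\,\operatorname{sign}(t-t_a)}{\mu(x)}1_{S_a}(x),\qquad\psi_a=\psi_a^+1\{z\in U\},\qquad f^a(x)=f(t_a,z).$$
A box $J\times B$ *crosses* slab $a$ if $I_a\subseteq J$. It *ends in* slab $a$ if $J$ meets $I_a$ without containing it. Every box ends in at most two slabs.

**Lemma 1.** *With probability tending to one, the following hold for all boxes $A$ and slabs $a$.*

*(a) $n|A|\le C(n_A+\log n)$ and $n_A\le C(n|A|+\log n)$.*

*(b) Let $\varphi$ be one of $\psi_a/\sqrt m$, $\psi_a^+/\sqrt m$, $\psi_af^a/\sqrt m$, or $|f-g|$ for a constant $|g|\le\|f\|_\infty$. If $n_A\ge1$, then*
$$\Big|\langle\varphi,1_A\rangle_n-\int_A\varphi\,d\mu\Big|\le C\sqrt{n_A}\log n/n.$$

*(c) Let $\Pi$ project onto the span of the indicators, restricted to $S_a$, of any $s$ boxes crossing slab $a$. Then $\|\Pi\psi\|_n^2\le Csm\log n/n$ for $\psi\in\{\psi_a,\psi_a^+\}$.*

*Proof.* Round $g$ to the grid of mesh $1/n$, and add $\varphi=1$ to the list. This gives $O(n)$ uniformly bounded functions. For boxes with corners on the same grid, Bernstein's inequality and a union bound give deviations of at most $C(\sqrt{n|A|\log n}+\log n)/n$. Any box differs from an inner grid box within $2d$ grid strips of width $1/n$, each holding $O(\log n)$ points. The bound thus extends to all boxes. Taking $\varphi=1$ gives (a), and substituting (a) gives (b).

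For (c), condition on which points lie in $S_a$ and on their $z$-coordinates. There are then at most $n^{2ds}$ possible spans. The entries of $\psi$ are independent and bounded by $C\sqrt m$. They have mean zero, because the conditional density of $t$ is proportional to $\mu(t,z)$. Hoeffding's inequality gives $\mathbb P(\langle\psi,u\rangle_n>h)\le e^{-cnh^2/m}$ when $\|u\|_n=1$. Take a union bound over $a$, $s$, the spans, and a $\frac12$-net of size $5^s$ in the unit sphere of each span. ∎

In Appendices B–D we work on this event, with $n$ large. Put
$$\beta=\langle f,\rho\rangle_n\le C\sqrt{R_n},\qquad g_A=\pi_A\bar f_A,\qquad\eta_i=\sum_{A\ni x_i}\frac{p_A}{\sqrt{n_A}}.$$
Let $s_A^2$ be the sample mean of $(f-g_A)^2$ on $A$. An eigenvalue $t$ of $\mathbf K_n$ corresponds to the eigenvalue $h=\kappa t/(1+\gamma t)$ of $\mathbf H$, and
$$\max\{t,\tfrac12\min(1,\kappa t)\}\le h\le\min(1,\kappa t),\qquad1-h=\frac{1-t}{1+\gamma t}.\tag{3}$$

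**Lemma 2.** *For all $Q$ and $\kappa$:*

*(a) $\|\eta\|_n^2\le CR_n\log^{d+3}n$;*

*(b) $\sum_Ap_A(n_A/n)s_A^2\le\kappa\beta$;*

*(c) $|A|^{-1}\int_A|f-g_A|\,dx\le C(s_A+\log n/\sqrt{n_A})$.*

*Proof.* (a) We count potential neighbors, as in Lin and Jeon (2006). A box containing $x_i$ and at most $s$ points has volume at most $Cs\log n/n$. Round its side lengths up to dyadic numbers that are at least $1/n$. This places it inside one of $O(\log^dn)$ boxes centered at $x_i$, each of volume at most $Cs\log n/n$. Together these hold at most $Cs\log^{d+1}n$ points.

Let $p_{i,s}$ be the probability that the leaf of $x_i$ has $s/2<n_A\le s$. Row $i$ of $\mathbf K_n$ puts mass at least $\xi p_{i,s}$ on those points. By Cauchy–Schwarz,
$$p_{i,s}^2/s\le C\log^{d+1}n\sum_j(\mathbf K_n)_{ij}^2.$$
Sum the square roots over dyadic $s$, and use $\operatorname{tr}\mathbf K_n^2\le\operatorname{tr}\mathbf H^2\le CnR_n$.

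(b) The left side equals $\|f\|_n^2-\sum_Ap_A(2\pi_A-\pi_A^2)\|P_Af\|_n^2$. This is at most $\langle f,(\mathbf I-\mathbf K_n)f\rangle_n$, which is at most $\kappa\beta$ by (3).

(c) The claim is trivial if $n_A\le\log^2n$. Otherwise $n|A|\ge cn_A$ by Lemma 1(a), and Lemma 1(b) gives $\int_A|f-g_A|\,d\mu\le(n_As_A+C\sqrt{n_A}\log n)/n$. ∎

## C Proof for Theorem 1

### C.1 Small variance leaves most slabs unresolved

For $\mathbf G=\sum_Aw_AP_A$, define
$$\phi_A=\sqrt{w_A}\,\frac{1_A}{\|1_A\|_n},\qquad\Phi\zeta=\sum_A\zeta_A\phi_A,\qquad D=\sum_j\min\{1,\lambda_j(\mathbf G)\}^2.$$
Coefficient vectors $\zeta$ carry the Euclidean norm, so $\mathbf G=\Phi\Phi^*$. Set $L_{aA}=\langle\psi_a,\phi_A\rangle_n$ if $A$ ends in slab $a$, and $L_{aA}=0$ otherwise. Write $L_a$ for row $a$.

**Lemma 3.** *Fix $\delta\in(0,1)$, let $n\ge n_0(\delta)$, and suppose $D\le m$. There is a set $\mathcal C$ containing all but $C\delta^{-4}D$ slabs such that $\|L_a\|\le C\delta$ for $a\in\mathcal C$, and for every $\zeta$,*
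$$\Big(\sum_{a\in\mathcal C}\langle\psi_a,\Phi\zeta\rangle_n^2\Big)^{1/2}\le C\delta\big(\|\zeta\|+\|\Phi\zeta\|_n/m\big).$$
*The constant $C$ does not depend on $\delta$, and neither $C$ nor $n_0$ depends on the weights. The same holds for $\psi_a^+$ and its matrix $L^+$.*

*Proof.* The argument is identical for the two families. Split
$$1_{S_a}\Phi=\Phi_a^{\rm cr}+\Phi_a^{\rm end}$$
according to whether a box crosses the slab or ends in it.

*Step 1: all but $CD$ slabs have $\|\Phi_a^{\rm end}\|^2\le2m^2$.*

A box ending in slab $a$ misses all slabs to its right or all slabs to its left. If the bound fails for $a$, the columns of one of these two types have operator norm at least $m$. Suppose the first type does so for $N$ slabs; the second type is symmetric.

Replace each $w_A$ by $\min(w_A,n^2)$, obtaining $\Phi'$. Each of the $N$ norms remains at least $m$. Indeed, it is unchanged unless a capped box of that type has a sample point in $S_a$, and such a box alone gives squared norm at least $n\ge m^2$. Also $\|\Phi'\|\le n^{d+1}$. Since $\Phi'\Phi'^*\preceq\mathbf G$, at most $D$ singular values of $\Phi'$ exceed one.

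For each of the $N$ slabs, choose a unit vector $u_a$ supported in $S_a$ and a unit coefficient vector $\zeta_a$ supported on its boxes of the first type, with $\langle u_a,\Phi'\zeta_a\rangle_n\ge m$. A box is of the first type only for the rightmost slab it meets. Hence both families are orthonormal, and the matrix $(\langle u_a,\Phi'\zeta_b\rangle_n)_{a,b}$ is triangular. Its singular values are bounded by those of $\Phi'$. Comparing the two expressions for its determinant gives
$$m^N\le n^{(d+1)D},\qquad\text{so}\qquad N\le5(d+1)D.$$
Discard all slabs that violate the bound.

*Step 2: crossing boxes contribute little.*

We use an identity from determinantal sampling (Dereziński et al., 2020). Let $\mathbf B=\sum_jv_jv_j^*$, and draw an index set $S$ with probability proportional to the Gram determinant of $(v_j)_{j\in S}$. If $\Pi_S$ projects onto the span of these vectors, then
$$\mathbb E\Pi_S=\mathbf B(\mathbf I+\mathbf B)^{-1},\qquad\mathbb E|S|=\operatorname{tr}\mathbf B(\mathbf I+\mathbf B)^{-1}.\tag{4}$$
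To check this, note that the Gram determinants sum to $\det(\mathbf I+\mathbf B)$ by Cauchy–Binet. Appending a vector $u$ multiplies the sum by $1+\mathbb E\|(\mathbf I-\Pi_S)u\|^2$ and the determinant by $1+\langle u,(\mathbf I+\mathbf B)^{-1}u\rangle$. This gives the first identity, and taking traces gives the second.

Let $\mathbf G_a=\Phi_a^{\rm cr}(\Phi_a^{\rm cr})^*$. Since $\mathbf G_a\preceq1_{S_a}\mathbf G1_{S_a}$, its eigenvalues are bounded by those of $\mathbf G$. Its rank is at most $n_{S_a}\le Cm^4$. Separating the eigenvalues above one and applying Cauchy–Schwarz to the rest,
$$\operatorname{tr}\mathbf G_a(m\mathbf I+\mathbf G_a)^{-1}\le D+\sqrt{Cm^4D}/m\le Cm^{3/2}.$$
Apply (4) to $\mathbf G_a/m$, and use Lemma 1(c):
$$\langle\psi_a,\mathbf G_a(m\mathbf I+\mathbf G_a)^{-1}\psi_a\rangle_n\le Cm^{3/2}\cdot m\log n/n\le Cm^{-5/2}\log n.$$
Cauchy–Schwarz for the form $m\mathbf I+(\Phi_a^{\rm cr})^*\Phi_a^{\rm cr}$ now gives
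$$\langle\psi_a,\Phi_a^{\rm cr}\zeta\rangle_n^2\le Cm^{-5/2}\log n\,\big(m\|\zeta\|^2+\|\Phi_a^{\rm cr}\zeta\|_n^2\big).$$
By Step 1,
$$\|\Phi_a^{\rm cr}\zeta\|_n^2\le2\|1_{S_a}\Phi\zeta\|_n^2+4m^2\sum_{A\text{ ends in }a}\zeta_A^2.$$
Sum over the retained slabs. Once $Cm^{-1/2}\log n\le\delta^2$, we obtain
$$\Big(\sum_a\big(\langle\psi_a,\Phi\zeta\rangle_n-L_a\zeta\big)^2\Big)^{1/2}\le\delta\big(\|\zeta\|+\|\Phi\zeta\|_n/m\big).\tag{5}$$

*Step 3: few rows of $L$ are large.*

At most $D/\delta^4$ singular values of $\Phi$ exceed $\delta$. So $\|\Phi\zeta\|_n\le\delta\|\zeta\|$ on a subspace of codimension at most $D/\delta^4$. The $\psi_a$ have disjoint supports and $\|\psi_a\|_n\le C$. By (5), the retained rows of $L$ therefore satisfy $\|L\zeta\|\le C_0\delta\|\zeta\|$ on this subspace.

Suppose $N$ retained rows have norm above $2C_0\delta$, and scale them to unit norm. The resulting matrix has squared Frobenius norm $N$. Each column has at most two nonzero entries, so Cauchy–Schwarz bounds its squared operator norm by $2$. All but $D/\delta^4$ of its singular values are at most $1/2$. Hence
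$$N\le2D/\delta^4+N/4.$$
Discard these slabs too, and call the remaining set $\mathcal C$. The same column count shows that the remaining rows have operator norm at most $2\sqrt2C_0\delta$. Together with (5), this proves the lemma. ∎

### C.2 The forest term

The next lemma shows that $\mathbf K_nf$ also fails to resolve these slabs.

**Lemma 4.** *Let $\mathbf G=\kappa\mathbf K_n$ and $R_n\le m^{-4}$. If $\|L_a^+\|\le C\delta$ for $a\in\mathcal C$, then, uniformly in $Q$ and $\kappa$,*
$$\Big(\sum_{a\in\mathcal C}\langle\psi_a,\mathbf K_nf-f^a\rangle_n^2\Big)^{1/2}\le C\delta/m+o(1/m).$$

*Proof.* On the sample, $\mathbf K_nf-f^a=\sum_Ap_A(g_A-f^a)1_A$. For $A=J\times B$ ending in slab $a$, put
$$\theta_{aA}=\frac1{|B|}\int_{B\cap U}\big(g_A-f(t_a,z)\big)\,dz.$$
Put $\theta_{aA}=0$ for other boxes. In all cases, the function
$$1_A\big[\psi_a(g_A-f^a)-\theta_{aA}\psi_a^+\big]$$
has $\mu$-integral zero. Its sample mean vanishes if $A\cap S_a$ holds no sample point. By Lemma 1(b) applied to $A\cap S_a$, that mean is therefore always bounded in absolute value by
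$$C\sqrt{m\,n_{A\cap S_a}}\,\log n/n.\tag{6}$$

We next bound $\theta_{aA}$. Since $J$ meets the middle half of $I^+$, we have $|J\cap I^+|\ge c|J|$. Fix $z\in U$, and let $M(z)$ be the average of $|f(\cdot,z)-g_A|$ over $J$. The lower bound on $\partial_tf$ gives $M(z)\ge c|J|$. Since $f$ is Lipschitz,
$$|f(t_a,z)-g_A|\le M(z)+C(|J|+1/m)\le C(M(z)+1/m).$$
Integrate over $z$ and apply Lemma 2(c). This lets us write $\theta_{aA}=\theta'_{aA}+\theta''_{aA}$, where
$$|\theta'_{aA}|\le C(s_A+1/m),\qquad|\theta''_{aA}|\le C\log n/\sqrt{n_A}.$$
Because $|\langle\psi_a^+,1_A\rangle_n|\le C\sqrt m\,n_{A\cap S_a}/n$, the term $\theta''_{aA}\langle\psi_a^+,1_A\rangle_n$ also obeys (6). Thus
$$\langle\psi_a,\mathbf K_nf-f^a\rangle_n=\sum_{A\text{ ends in }a}p_A\theta'_{aA}\langle\psi_a^+,1_A\rangle_n+e_a,$$
where, by Minkowski's inequality and Lemma 2(a),
$$\|e\|\le C\sqrt m\log n\sum_A\frac{p_A\sqrt{n_A}}n\le C\sqrt m\log n\,\|\eta\|_n\le Cm^{-3/2}\log^{(d+5)/2}n=o(1/m).$$

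Finally, $\langle\psi_a^+,1_A\rangle_n=L^+_{aA}\sqrt{n_A/(nw_A)}$ for boxes ending in slab $a$, and $w_A\ge\xi\kappa p_A$. Apply Cauchy–Schwarz in each slab, recalling that each box occurs at most twice. The squares of the main terms sum to at most
$$\frac{C\delta^2}\kappa\sum_Ap_A\frac{n_A}n\big(s_A^2+m^{-2}\big)\le C\delta^2(\beta+m^{-2})\le C\delta^2m^{-2}.$$
Here we used Lemma 2(b), $\sum_Ap_An_A=n$ and $\beta\le C\sqrt{R_n}$. ∎

### C.3 Completing the proof

(a) Suppose $R_n\le c_0m^{-4}$, with $c_0\le1$ to be chosen. Then $\|\rho\|_n\le m^{-2}$ and $\beta\le Cm^{-2}$. For $\mathbf G=\kappa\mathbf K_n$, (3) gives
$$D\le4\operatorname{tr}\mathbf H^2\le4c_0m/\sigma^2.$$
Given $\delta$, take $c_0$ so small that $D\le m$ and the two sets supplied by Lemma 3 share at least $m/2$ slabs. Call their intersection $\mathcal C$.

The identity $(\mathbf I+\gamma\mathbf K_n)\rho=(\mathbf I-\mathbf K_n)f$ can be written as
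$$f-f^a=(\mathbf K_nf-f^a)+\rho+\Phi\zeta,\qquad\zeta=(\gamma/\kappa)\Phi^*\rho.\tag{7}$$
By (3),
$$\|\zeta\|^2\le\gamma\langle\rho,\mathbf K_n\rho\rangle_n\le\beta\le Cm^{-2},\qquad\|\Phi\zeta\|_n=\|\gamma\mathbf K_n\rho\|_n\le\|f\|_n.$$

Take the inner product of (7) with $\psi_a$, and then the Euclidean norm over $a\in\mathcal C$. On the right, Lemma 4 bounds the first term, the second is $O(m^{-2})$, and Lemma 3 bounds the third. The total is at most $C\delta/m+o(1/m)$.

On the left, $\psi_a(f-f^a)\ge c\sqrt m\,|t-t_a|$ on $I_a\times U$, and this product vanishes elsewhere. By Lemma 1(a), the part of that box over the last quarter of $I_a$ holds at least $cn/m$ points. Hence $\langle\psi_a,f-f^a\rangle_n\ge cm^{-3/2}$ for every $a$, and the norm on the left is at least $c/m$.

For a small fixed $\delta$ and large $n$, the two bounds contradict each other. So $R_n>c_0m^{-4}\ge cn^{-4/5}$.

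(b) Take $\mathbf H=\mathbf G(\mathbf I+\mathbf G)^{-1}$, $\rho=(\mathbf I+\mathbf G)^{-1}f$ and $\zeta=\Phi^*\rho$. Again $D\le4\operatorname{tr}\mathbf H^2$, $\|\zeta\|^2\le\langle f,\rho\rangle_n$ and $\|\Phi\zeta\|_n\le\|f\|_n$. Identity (7) becomes
$$f-f^a=-f^a+\rho+\Phi\zeta.$$
Since $\int\psi_af^a\,d\mu=0$, Lemma 1(b) gives $|\langle\psi_a,f^a\rangle_n|\le C\log n/\sqrt n$. These terms have Euclidean norm $o(1/m)$. This replaces Lemma 4, and the rest of the argument is unchanged. ∎

## D Proof for Theorem 2

We may assume $R_n\le n^{-4/(d+4)}$. Since all slopes are nonzero, integrating along the longest side of $A$ gives
$$\operatorname{diam}A\le C|A|^{-1}\int_A|f-g_A|\,dx.$$
The numbers $p_An_A/n$ sum to one, so Lemma 2 gives
$$\sum_Ap_A\frac{n_A}n\operatorname{diam}A\le C\big(\sqrt{\kappa\beta}+\|\eta\|_n\log n\big)\le C\sqrt\kappa\,R_n^{1/4}=:\ell.$$
By Markov's inequality, the entries $(\mathbf K_n)_{ij}$ with $\|x_i-x_j\|\le2\ell$ sum to at least $\xi n/2$. By Lemma 1(a), there are at most $Cn(n\ell^d+\log n)$ of them. Cauchy–Schwarz yields
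$$R_n\ge\sigma^2\operatorname{tr}(\mathbf K_n^2)/n\ge\frac c{n\ell^d+\log n}.$$
Since $R_n\log n\to0$, it follows that $n\kappa^{d/2}R_n^{1+d/4}\ge c$. ∎

## E Test Risk, Attainment and Asymptotic Normality

Throughout this appendix, $\xi=1$. A *field* $h=(h_T)$ assigns to each tree $T$ a function constant on its leaves. Write
$$\widetilde h=\mathbb E_Th_T,\qquad[h]_n^2=\mathbb E_T\|h_T\|_n^2,\qquad[h]^2=\mathbb E_T\|h_T\|_{L^2}^2.$$
The fields that vanish on empty leaves form a Hilbert space under $[\cdot]_n$. Let $\mathcal S$ map a vector to its field of leaf means. Then $\mathcal S^*h$ is $\widetilde h$ on the sample, and $\mathbf K_n=\mathcal S^*\mathcal S$. The estimator (1) is the average of the field $\mathcal F\mathbf y$, where
$$\mathcal F=\kappa\mathcal S(\mathbf I+\gamma\mathbf K_n)^{-1}.$$
Let $A(x)$ be the leaf of $x$. For fields in this space, Cauchy–Schwarz gives
$$\widetilde h(x)^2\le\Lambda_n(x)[h]_n^2,\qquad\Lambda_n(x)=\mathbb E_T\big[1\{n_{A(x)}>0\}\,n/n_{A(x)}\big].\tag{8}$$

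### E.1 Proof for Corollary 1

Add the test point to the sample, and write $n$ for the new size. On the event of Lemma 1, every leaf has at least $N=c\kappa^2\log^{d+4}n$ points.

Let $u=\kappa(\mathbf I+\gamma\mathbf K_n)^{-1}\mathbf y=\kappa\mathbf y-\gamma\widehat f$, so that the fitted field is $F=\mathcal Su$. Primes denote deletion of point $i$. The field $h=\mathcal Su-\mathcal S'u$ equals $(u_i-\bar u_A)/(n_A-1)$ on the leaf $A$ of $x_i$, and zero elsewhere. We have
$$F=\mathcal S'(\kappa\mathbf y-\gamma\widetilde F)+h,\qquad F'=\mathcal S'(\kappa\mathbf y-\gamma\widetilde{F'}).$$
Subtracting gives $(\mathbf I+\gamma\mathcal S'\mathcal S'^*)(F-F')=h$. So $F-F'$ has norm at most that of $h$ for the reduced sample. By (8), the change $\Delta_i=\widehat f(x_i)-\widehat f'(x_i)$ satisfies
$$\Delta_i^2\le4(\mathbf K_n)_{ii}\sum_{A\ni x_i}p_A\frac{(u_i-\bar u_A)^2}{n_A}.$$

Given $\mathbf X$, the vector $u$ has mean $f+\gamma\rho$ and covariance at most $\kappa^2\sigma^2\mathbf I$. Hence
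$$\mathbb E[(u_i-\bar u_A)^2\mid\mathbf X]\le C\kappa^2(1+\rho_i^2+\bar\rho_A^2).$$
Also $(\mathbf K_n)_{ii}\le\min(1/N,\eta_i/\sqrt N)$. By Lemma 2(a),
$$\mathbb E[\|\Delta\|_n^2\mid\mathbf X]\le C\kappa^2\Big(\frac{\|\eta\|_n^2}N+\frac{\|\rho\|_n^2}{N^2}\Big)\le\frac{CR_n}{\log n}.$$
The conditional leave-one-out risk is therefore at least $R_n/2$ on this event. By exchangeability, its expectation is the test risk. ∎

### E.2 Proof for Theorem 3

We treat any $2\le\kappa=K\le n^{0.45}$, and set $V_n=\sqrt\kappa\log^{d-1}n/n$.

**The population operator.** Let $g^\circ$ be the field of Lebesgue leaf means of $g$, and let $\mathcal Kg=\widetilde{g^\circ}$. In dimension one, put $\mathcal L\phi=-(t(1-t)\phi')'$. Its means to the left and right of a cut at $u$ are $-(1-u)\phi'(u)$ and $u\phi'(u)$. Integrating over $u$ gives
$$\mathcal K\mathcal L\phi=\phi-\textstyle\int\phi.$$
By Legendre's equation, $\mathcal K$ has eigenvalues $1$ and $1/(k(k+1))$ for $k\ge1$. This is the classical spectrum of Anderson and Darling (1952).

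In dimension $d$, the operator is the tensor power. Applying $\phi\mapsto\int\phi+\mathcal L\phi$ to $f$ in each coordinate gives a bounded $g$ with $f=\mathcal Kg$. There are $O(M\log^{d-1}M)$ tuples of $d$ positive integers with product at most $M$. Hence the eigenvalues $\tau_j$ of $\mathcal K$ satisfy
$$\sum_j\min(1,\kappa\tau_j)\le CnV_n.\tag{9}$$

**Bias.** Let $e=g^\circ-\mathcal Sg$. Conditioning on leaf counts and using $\mathbb E(n_A+1)^{-1}\le1/(n|A|)$ gives
$$\mathbb E[e]_n^2+\mathbb E[e]^2\le C\|g\|_\infty^2/n.$$
On the sample, $f=\mathbf K_ng+\mathcal S^*e$. By (3), $\|(\mathbf I-\mathbf H)\mathbf K_n\|\le1/\kappa$. Thus $\mathbb E\|\rho\|_n^2\le C(\kappa^{-2}+n^{-1})$.

**Variance.** Let $W$ be the span of the eigenfunctions with $\tau_j>1/\kappa$, and let $\Pi$ be the $L^2$ projection onto $W$. Since $\mathbf H\preceq\mathbf I$ and $\mathbf H\preceq\kappa\mathbf K_n$,
$$\operatorname{tr}\mathbf H\le\dim W+\kappa\,\mathbb E_T\sum_{A\in T,\ n_A>0}\frac{\operatorname{dist}_n(1_A,W)^2}{\|1_A\|_n^2}.$$
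When $n_A\ge n|A|/2$, the summand is at most $2\|1_A-\Pi1_A\|_n^2/|A|$. These bounds have total expectation $2\sum_{\tau_j\le1/\kappa}\tau_j$. Otherwise the summand is at most one, and this case has probability at most $e^{-n|A|/8}\le C(n|A|)^{-1/2}$. Since $\mathbb E_T\sum_A|A|^{-1/2}=4^d$ and $\kappa\le\sqrt n$, (9) gives $\mathbb E\operatorname{tr}\mathbf H\le CnV_n$. Therefore
$$\mathbb ER_n\le C(\kappa^{-2}+V_n).$$

**Test error.** Every field satisfies
$$\widetilde h(x)^2\le\Lambda(x)[h]^2,\qquad\Lambda(x)=\mathbb E_T|A(x)|^{-1}=\prod_{j=1}^d\log\frac1{x^{(j)}(1-x^{(j)})}.\tag{10}$$
So evaluation at $x$ is represented by a field of squared norm at most $\Lambda(x)$. The empirical and population second-moment operators of this field have expected squared Hilbert–Schmidt distance at most $n^{-1}\int\Lambda^2=O(1/n)$. Hence
$$\sup_{[h]\le1}\big|\|\widetilde h\|_n^2-\|\widetilde h\|_{L^2}^2\big|=O_p(n^{-1/2}).\tag{11}$$
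On the event of Lemma 1(a), fields vanishing on empty leaves also satisfy $[h]^2\le C\log n\,[h]_n^2$.

From $f=\mathbf K_ng+\mathcal S^*e$, we get
$$\mathcal Ff-g^\circ=-\mathcal S(\mathbf I-\mathbf H)g+e^\sharp,\qquad e^\sharp=\mathcal F\mathcal S^*e-e.\tag{12}$$
The self-adjoint operator $\mathcal F\mathcal S^*$ has the same nonzero spectrum as $\mathbf H$, so it is a contraction. Thus $[e^\sharp]=O_p(\|g\|_\infty\sqrt{\log n/n})$. By (3),
$$[\mathcal S(\mathbf I-\mathbf H)g]_n^2\le\|g\|_\infty^2/\kappa,\qquad\mathbb E\big([\mathcal F\epsilon]_n^2\mid\mathbf X\big)\le\sigma^2\kappa\operatorname{tr}\mathbf H/n.$$
So $\widehat f-f=\widetilde h$ for a field with $[h]^2=O_p(\kappa\log n\,(\kappa^{-2}+V_n))$. Since $\kappa\log n=o(\sqrt n)$, (11) gives
$$\int(\widehat f-f)^2=O_p(\kappa^{-2}+V_n).$$
The stated $K$ balances the two terms. Applying (11) to the noise field and taking conditional expectations also gives $\int\|\mathbf r_n(x)\|_2^2\,dx=O_p(V_n)$.

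**Additive targets.** For a cut in one random coordinate, the nonzero eigenvalues are $1$ and $1/(dk(k+1))$, the latter with multiplicity $d$. So (9) holds without logarithms. If $f=\sum_jf_j$, take $g=\int f+d\sum_j\mathcal Lf_j$. The product in (10) becomes an average, and the rest of the proof is unchanged. ∎

### E.3 Proof for Theorem 4

The width bounds were proved in E.2. Put $\omega=n\mathbf r_n(x)$, so that $\widehat f(x)=\langle\omega,\mathbf y\rangle_n$ has conditional standard deviation $\sigma\|\omega\|_n/\sqrt n$. Note that $\mathbb E\Lambda_n(x)\le2\Lambda(x)<\infty$.

**The bias is $O_p(1/\kappa)$.** The function $g$ is now $2$-smooth, so $g=\mathcal Kg_1$ with $g_1$ bounded. On the sample, $g=\mathcal S^*g_1^\circ$. By (3), $\|\mathcal S(\mathbf I-\mathbf H)\mathcal S^*\|\le1/\kappa$. Evaluating (12) at $x$ by means of (8) and (10) gives conditional bias
$$O_p\big(1/\kappa+\sqrt{\log n/n}\big)=O_p(1/\kappa).$$

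**The standard deviation dominates.** Let $\phi$ be a smooth bump in the first coordinate, rescaled to width $\kappa^{-1/2}$, with $\phi(x)=1$. Then $\phi=\mathcal Kg_\phi$ for $g_\phi=\int\phi+\mathcal L\phi$, and $\|g_\phi\|_\infty\le C\kappa$. By Lemma 1(a),
$$\|\phi\|_n\le C\kappa^{-1/4},\qquad\|g_\phi\|_n\le C\kappa^{3/4}.$$
Apply (12) to $\phi$, noting that $\mathcal S(\mathbf I-\mathbf H)=\kappa^{-1}\mathcal F(\mathbf I-\mathbf K_n)$. At $x$ this gives
$$1=\langle\omega,\phi\rangle_n+\kappa^{-1}\langle\omega,(\mathbf I-\mathbf K_n)g_\phi\rangle_n+O_p\big(\kappa\sqrt{\log n/n}\big).$$
The last term tends to zero, so $\|\omega\|_n\ge c\kappa^{1/4}$ with probability tending to one. The ratio of bias to standard deviation is thus $O_p(\sqrt n\,\kappa^{-5/4})=o_p(1)$.

**No weight dominates.** Let $h_x$ represent evaluation at $x$ under $[\cdot]_n$, so that $[h_x]_n^2\le\Lambda_n(x)$. Then
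$$\omega=\kappa\mathcal S^*(\mathbf I+\gamma\mathcal S\mathcal S^*)^{-1}h_x.$$
By (10) and the comparison of the two field norms, $\omega_i^2\le C\kappa^2\log n\,\Lambda_n(x)\Lambda(x_i)$. Since $\max_i\Lambda(x_i)=O_p(\log^dn)$,
$$\frac{\max_i\omega_i^2}{\sum_i\omega_i^2}=O_p\Big(\frac{\kappa^2\log^{d+1}n}n\Big)=o_p(1).$$
For i.i.d. errors with finite variance, this implies Lindeberg's condition given $\mathbf X$. The standardized noise term therefore converges to $\mathcal N(0,1)$, and the bias is negligible. ∎
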